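# The Black-Box Round Complexity of Sparse Kernel Learning: Tight Bounds and a Quadratic Gain from Large Random Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse operator-valued kernel learning selects covariates by fitting nonnegative weights on $p$ kernels. The FRCOMA method of Xu, Zhang and Zhang does this by block coordinate descent, with one eigendecomposition per iteration and no bound on the number of iterations. We determine how far that number can be reduced in a black-box model. A round consists of one choice of weights, exact ridge solves for a batch of right-hand sides, and the products of the solutions with every kernel. The batch size may not depend on the sample size, other computation is free, and the worst case is taken over large $p$ and all sample sizes.

Let $\kappa$ bound the norm of the normalized ridge system at the optimum, let $\varepsilon$ be the accuracy, and put $\Lambda=\sqrt\kappa\log(1/\varepsilon)$. Block coordinate descent reaches the global optimum to accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ rounds. The best deterministic algorithm needs $\Theta(\Lambda)$ rounds for every batch size. The best randomized algorithm with batches of size $p^s$ needs $\Theta(\Lambda/\min\{s,\sqrt\Lambda\})$ rounds. Thus very large random batches give a quadratic saving in rounds, and no more.

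## 1 INTRODUCTION

Regression with curves, images and spatial fields often involves many covariates, of which only a few matter. A common approach assigns a kernel to each covariate and learns a sparse combination of the kernels. Xu, Zhang and Zhang (2024) develop this approach for continuous multi-way data under the name FRCOMA. Their kernels share one output operator, so a single eigendecomposition solves the ridge problem for many output directions at once.

The weights are fitted by block coordinate descent (BCD), and each new weight vector requires a new eigendecomposition. The cost analysis in that paper leaves the number of iterations unspecified. Its Theorem 5 shows that limit points are stationary, assuming uniform strong convexity of the blocks.

This leads us to ask how many iterations any method built from the same operations must use. First-order lower bounds do not answer the question, since one exact solve removes all ill-conditioning of a fixed kernel. The answer also turns out to depend on how many right-hand sides share a solve, which is the resource that the Kronecker structure of FRCOMA exploits.

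We work in the black-box model of Section 3, with $\kappa\ge200$ and $\varepsilon\le10^{-4}$. Our contributions are these: 1) BCD with exact block updates has global contraction factor $1-1/\kappa$ without strong convexity, and the order $1/\kappa$ is sharp. 2) For large $p$ and sample size, deterministic algorithms need $\Theta(\Lambda)$ rounds, whatever the batch size. 3) A randomized baby-step giant-step algorithm needs only $O(h+\Lambda/h)$ rounds, using batches of size $O_{\kappa,\varepsilon,h}(p^{2h+1})$. 4) For sufficiently large $p$ and sample size, a matching lower bound holds for all randomized algorithms, even in exact arithmetic. The last two are the main results.

Section 2 discusses earlier work. Section 3 defines the model, Section 4 gives the algorithms, and Section 5 states the bounds. Section 6 concludes, and the appendices contain the proofs.

## 2 RELATED WORK

### 2.1 Algorithms for Multiple Kernel Learning

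The convexity of the kernel-weight problem is classical (Lanckriet et al., 2004). Many methods solve it by repeated calls to a single-kernel solver (Rakotomamonjy et al., 2008; Kloft et al., 2011). For scalar responses, the alternation used by FRCOMA appears in the COSSO algorithm of Lin and Zhang (2006). Jin et al. (2013) obtain geometric convergence for a greedy method under conditions on the dictionary. For the related $\ell_1$ and $\ell_\infty$ regression problems, Ene and Vladu (2019) bound the number of weighted least-squares solves by roughly the cube root of the number of weights. These works analyze particular algorithms.

### 2.2 Oracle Complexity

The dual of our problem is a projection onto an intersection of ellipsoids. The closest result we know is that of Zhang and Lan (2022). For smooth function-constrained optimization, they attain the accelerated rate of the optimal Lagrangian and prove matching lower bounds for first-order oracles. Our Algorithm 1 is a variant of their method, analyzed with the estimate sequences of Nesterov (2004). Our lower bounds allow exact solves, and our Algorithm 2 uses fewer rounds than the first-order bound permits.

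Randomized lower bounds for matrix-vector queries are given by Simchowitz et al. (2018) and Chewi et al. (2023). We borrow the use of rotation invariance from this literature. Its Krylov arguments do not cover exact solves, which depend on every part of an instance at once.

### 2.3 Proximal Methods and Sketching

The outer loop of Algorithm 2 is an inexact accelerated proximal method (Güler, 1992; Monteiro and Svaiter, 2013). Nakatsukasa and Tropp (2024) sketch Krylov spaces, and Kaltofen and Villard (2004) use baby steps and giant steps for Krylov sequences. Here we prepare the sketch of a Krylov space before its starting vector is known.

## 3 Sparse Kernel Learning with Ridge Rounds

### 3.1 The Kernel-Weight Problem

Let $K_1,\dots,K_p$ be positive semidefinite. For $\theta\in\mathbb R_+^p$, write $K_\theta=\sum_l\theta_lK_l$ and $|\theta|=\sum_l\theta_l$. FRCOMA minimizes
$$q(u,\theta)=\|y-K_\theta u\|^2+\lambda_1\langle u,K_\theta u\rangle+\lambda_2|\theta|,$$
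where $K_l=G_l\otimes\mathcal T$ for Gram matrices $G_l$ and a finite-rank output operator $\mathcal T$. We treat arbitrary positive semidefinite matrices on $\mathbb R^n$. All of them arise in FRCOMA, with $n$ samples, linear kernels and $\mathcal T$ of rank one.

Replacing $(K_l,\theta,u)$ by $(K_l/(\lambda_1\lambda_2),\lambda_2\theta,\lambda_1u)$ makes $\lambda_1=\lambda_2=1$. Put $A_\theta=I+K_\theta$ and
$$F(\theta)=\langle y,A_\theta^{-1}y\rangle+|\theta|,\qquad L(u,\theta)=2\langle y,u\rangle-\langle u,A_\theta u\rangle+|\theta|.$$
With $\varrho=y-A_\theta u$, expanding the squares gives
$$q(u,\theta)=L(u,\theta)+\|\varrho\|^2,\qquad F(\theta)=L(u,\theta)+\langle\varrho,A_\theta^{-1}\varrho\rangle.\tag{1}$$
Hence $F(\theta)=\min_uq(u,\theta)=\max_uL(u,\theta)$. Let $F^*=\min_{\theta\ge0}F(\theta)$.

**Definition 1 (Instances).** A *$\kappa$-instance* is one in which some minimizer $\hat\theta$ of $F$ satisfies $\|A_{\hat\theta}\|\le\kappa$. An *$\varepsilon$-solution* is a vector $\theta\ge0$ with $F(\theta)-F^*\le\varepsilon\|y\|^2$.

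### 3.2 The Oracle Model

**Definition 2 (Rounds).** An algorithm knows $y,n,p,\kappa,\varepsilon$. In a *round* with batch size $r$, it submits $\theta\ge0$ and vectors $b_1,\dots,b_r\in\mathbb R^n$. It receives $u_i=A_\theta^{-1}b_i$ and $K_lu_i$ for all $i$ and $l$, exactly. Between rounds it may perform any measurable computation.

Submitting $\theta=0$ gives plain matrix-vector products. If $\mathcal T$ is a projection of rank $r$, one Kronecker solve amounts to one scalar system with $r$ right-hand sides.

For an integer $s\ge1$, let $N_s^{\rm rand}(\kappa,\varepsilon)$ be the least $T$ with the following property. For all sufficiently large $p$ and every $n$, some algorithm with $T$ rounds and batch size $p^s$ finds an $\varepsilon$-solution of each $\kappa$-instance with probability at least $2/3$. For $s=\infty$, allow any batch size that does not depend on $n$. Define $N_s^{\rm det}$ in the same way for deterministic algorithms.

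## 4 Algorithms for the Kernel Weights

### 4.1 Block Coordinate Descent and Its Acceleration

BCD alternates $u_k=A_{\theta_k}^{-1}y$ and $\theta_{k+1}\in\arg\min_{\theta\ge0}q(u_k,\theta)$. The following method solves the same kind of nonnegative quadratic program but uses only matrix-vector products.

**Algorithm 1.** Set $\tau=1/(1+\sqrt\kappa)$, $v=y$, $z=0$ and $\theta=0$. Repeat:

1. Put $x=(1-\tau)z+\tau v$ and obtain all $K_lx$ in one round.
2. Let $\eta\ge0$ minimize $\|(1-\tau)v+\tau(y-K_\eta x)\|^2+\tau(\langle x,K_\eta x\rangle+|\eta|)$.
3. Update, in order, $v\leftarrow(1-\tau)v+\tau(y-K_\eta x)$, $z\leftarrow(1-\tau)z+\tau v$ and $\theta\leftarrow(1-\tau)\theta+\tau\eta$.

### 4.2 Baby Steps and Giant Steps

For a word $\mathbf w=(w_1,\dots,w_j)$ over $\{1,\dots,p\}$, write $K_{\mathbf w}=K_{w_1}\cdots K_{w_j}$. Once the matrices $SK_{\mathbf w}$ are known for a sketch $S$, we can evaluate $SK_{\mathbf w}x$ for any later $x$ without a round. This is enough to find the weights of a long proximal step from $x$. A single ridge solve then produces its endpoint.

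Fix an integer $h\ge10$ and let $k_0=\lceil10\sqrt\kappa\rceil$. Set
$$(k,j,\mu)=\begin{cases}(h,\ 1,\ 100\kappa/h^2),&h<k_0,\\ (k_0,\ \lfloor h/k_0\rfloor,\ 100^{\,1-\lfloor h/k_0\rfloor}),&h\ge k_0.\end{cases}\tag{2}$$
Define $\tau\in(0,1)$ by $4\mu\tau^2=1-\tau$. Let $t_*$ be the least integer with $(1-\tau)^{t_*}\le\varepsilon/2$. Rescale $(y,K_l,\theta)$ to $(y/\|y\|,\|y\|^2K_l,\theta/\|y\|^2)$, so that $\|y\|=1$.

**Algorithm 2.** *Baby steps.* Draw independent Gaussian sketches $S_1,\dots,S_{t_*}$, of the size given in Appendix 2. Submit their rows, and then the successive products, with zero weights. After $h+1$ rounds, all $S_tK_{\mathbf w}$ with $|\mathbf w|\le h+1$ are known.

*Giant steps.* Set $v=y$, $z=0$, $\theta=0$ and $\Theta=\{\eta\ge0:|\eta|\le1\}$. For $S=S_1,\dots,S_{t_*}$:

1. Put $x=(1-\tau)z+\tau v$ and $\mathcal K=\operatorname{span}\{K_{\mathbf w}x,K_{\mathbf w}y:|\mathbf w|\le h\}$. Represent elements of $\mathcal K$ by their coefficients.
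2. Intersect $\Theta$ with $\{\eta:\|SA_\eta u\|\le2\kappa\|Su\|\text{ for all }u\in\mathcal K\}$.
3. Maximizing over $u\in\mathcal K$ and minimizing over $\eta\in\Theta$, find a saddle point $(\tilde w,\eta)$ of
$$\tilde G(u,\eta)=2\langle Sy,Su\rangle-\langle Su,SA_\eta u\rangle+|\eta|-\mu\|S(u-x)\|^2.$$
4. Obtain $w=(A_\eta+\mu I)^{-1}(y+\mu x)$ in one round, with weights $\eta/(1+\mu)$.
5. Update $v\leftarrow(1-\tau)v+\tau(w+\mu(w-x))$, $z\leftarrow w$ and $\theta\leftarrow(1-\tau)\theta+\tau\eta$.

Return $\theta$. If some saddle point does not exist, return $0$.

## 5 Theoretical Properties

Throughout, $\kappa\ge200$, $0<\varepsilon\le10^{-4}$ and $\Lambda=\sqrt\kappa\log(1/\varepsilon)$. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

### 5.1 Upper Bounds

**Theorem 1 (Deterministic Rates).** *On every $\kappa$-instance:*

*(i) BCD with exact block updates satisfies $F(\theta_k)-F^*\le(1-1/\kappa)^k(F(\theta_0)-F^*)$.*

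*(ii) After $k$ rounds, Algorithm 1 satisfies $F(\theta)-F^*\le(1-1/(1+\sqrt\kappa))^k\|y\|^2$.*

*There is also a $\kappa$-instance with $p=n=1$ and $y=1$ on which BCD, started at $0$, has $F(\theta_k)-F^*\ge\kappa^{-1}(1-1/\kappa)^{2k+2}$.*

*Proof.* See Appendix 1. ∎

Thus BCD started at $0$ needs $\Theta(\kappa\log(1/\varepsilon))$ rounds in the worst case when $\varepsilon\le\kappa^{-2}$.

**Theorem 2 (Randomized Rate).** *Let $h\ge10$. On every $\kappa$-instance, Algorithm 2 returns an $\varepsilon$-solution with probability at least $2/3$. It uses $O(h+\Lambda/h)$ rounds and batch size at most $C(\kappa,\varepsilon,h)\,p^{2h+1}$.*

*Proof.* See Appendix 2. ∎

Neither theorem needs a bound on the individual kernels or on their correlations.

### 5.2 Lower Bounds

Define
$$\ell=\lfloor\sqrt{\kappa/50}\rfloor,\qquad J=\ell\Big\lfloor\log_{16}\frac1{25\varepsilon}\Big\rfloor,\qquad J_0=J-\ell.$$
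Then $\ell\ge2$, $J\ge2\ell$ and $J_0\asymp\Lambda$.

**Theorem 3 (Deterministic Lower Bound).** *Let $p\ge\kappa^{3/2}/\varepsilon$, $r\ge1$ and $n>(r+1)J$. Every deterministic algorithm with batch size $r$ and fewer than $J_0$ rounds fails to find an $\varepsilon$-solution on some $\kappa$-instance.*

*Proof.* See Appendix 3. ∎

**Theorem 4 (Randomized Lower Bound).** *Let $s\in\{1,2,\dots,\infty\}$ and $T\ge1$. For every $p\ge p_0(\kappa,\varepsilon)$ and every finite $r\le p^s$, each of the following holds in some dimension $n$.*

*(i) If $73\,T\min\{s,T\}\le J_0$, every randomized algorithm with batch size $r$ and fewer than $T$ rounds fails with probability at least $1/2$ on some $\kappa$-instance.*

*(ii) If $146\,T\le J_0$, the same holds for algorithms that submit only zero weights.*

*Proof.* See Appendix 4. ∎

**Corollary 1 (Round Complexity).** *For every $s\in\{1,2,\dots,\infty\}$,*
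$$N_s^{\rm det}(\kappa,\varepsilon)\asymp\Lambda,\qquad 1+N_s^{\rm rand}(\kappa,\varepsilon)\asymp\frac{\Lambda}{\min\{s,\sqrt\Lambda\}}.$$

*Proof.* The lower bounds are Theorems 3 and 4(i). Algorithm 1 gives the deterministic upper bound and the randomized one for $s<22$. Otherwise apply Theorem 2 with $h=\min\{\lfloor s/2\rfloor-1,\lceil\sqrt\Lambda\rceil\}$. Its batch size is at most $p^{2h+2}\le p^s$ for large $p$. ∎

At fixed accuracy, the optimal count therefore falls from $\kappa^{1/2}$ to $\kappa^{1/4}$ as the batches grow, and then stops falling. Both ingredients of Algorithm 2 are necessary. Solves without randomization need $\Omega(\Lambda)$ rounds by Theorem 3, and so does randomization without solves by Theorem 4(ii).

## 6 CONCLUSION

We have determined, up to absolute constants, the worst-case number of ridge rounds needed to fit sparse kernel weights when $p$ and $n$ are large. The count for BCD can be reduced by a factor of order $\sqrt\kappa$ deterministically, and the resulting count can be reduced to its square root by large random batches.

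Three limitations suggest further work. First, we count rounds only, and the batches of Algorithm 2 are too large for practical use. Second, we do not quantify $p_0$ in Theorem 4, and the randomized complexity for $p$ polynomial in $\kappa$ remains open. Third, the lower bounds concern general kernel matrices accessed as in Definition 2. They do not cover methods that read individual entries or exploit a particular kernel family.

## Appendix 1 - Proof of Theorem 1

**(i)** Let $u=u_k$ and $\hat\varrho=y-A_{\hat\theta}u$. Put $t=1/\kappa$ and $\theta=(1-t)\theta_k+t\hat\theta$. Both $L(u,\cdot)$ and the residual are affine in the weights, and the residual vanishes at $\theta_k$. By (1),
$$F(\theta_{k+1})\le q(u,\theta)=(1-t)F(\theta_k)+t\big[L(u,\hat\theta)+\|\hat\varrho\|^2/\kappa\big]\le(1-t)F(\theta_k)+tF^*.$$

**(ii)** In each iteration define
$$M_\eta(u)=L(u,\eta)+\langle u-x,K_\eta(u-x)\rangle=2\langle y-K_\eta x,u\rangle-\|u\|^2+\langle x,K_\eta x\rangle+|\eta|.$$
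Primes denote updated values. Start from $\Psi=L(\cdot,0)$ and set $\Psi'=(1-\tau)\Psi+\tau M_\eta$. By induction, $\Psi(u)=U-\|u-v\|^2\ge L(u,\theta)$ for some scalar $U$. Hence $F(\theta)\le U$.

Step 2 minimizes $U'$ over $\eta\ge0$. The gradient of $U'$ in $\eta$ is that of $\tau M_\eta(u)$ at $u=v'$. Since $M_\eta$ is affine in $\eta$, optimality gives $M_\eta(v')\le M_{\hat\theta}(v')$.

The function $M_{\hat\theta}$ is concave and at least $L(\cdot,\hat\theta)$, and $z'-x=\tau(v'-v)$. Therefore
$$\tau M_{\hat\theta}(v')\le L(z',\hat\theta)+(\kappa-1)\tau^2\|v'-v\|^2-(1-\tau)L(z,\hat\theta).$$
Also $U'=(1-\tau)(U-\|v'-v\|^2)+\tau M_\eta(v')$ and $(\kappa-1)\tau^2\le1-\tau$. It follows that
$$U'-L(z',\hat\theta)\le(1-\tau)\big(U-L(z,\hat\theta)\big).$$
This quantity starts at most $\|y\|^2$ and always bounds $F(\theta)-F^*$.

**The example.** Take $K_1=\kappa^2$ and write $x=1+\kappa^2\theta$. The optimum is $x=\kappa$, and $F-F^*=(\kappa-x)^2/(\kappa^2x)$. For $1\le x\le\kappa$, a BCD step gives $x'=x+(1-x^2/\kappa^2)/2$. Thus $x\le x'\le\kappa$ and $\kappa-x'\ge(1-1/\kappa)(\kappa-x)$. Starting from $x=1$ proves the claim. ∎

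## Appendix 2 - Proof of Theorem 2

**Sketching.** We use the following standard consequence of Gaussian singular value bounds (Davidson and Szarek, 2001). Let $S$ have $m\ge C\delta_0^{-2}(d+\log(1/\gamma))$ rows and independent $N(0,1/m)$ entries. On a fixed $d$-dimensional subspace, with probability at least $1-\gamma$,
$$|\langle Su,Su'\rangle-\langle u,u'\rangle|\le\delta_0\|u\|\|u'\|\quad\text{for all }u,u'.$$
Apply this to $\mathcal K+\sum_lK_l\mathcal K$, with $\gamma=1/(3t_*)$. This subspace has dimension at most $2(h+2)p^{h+1}$ and is independent of the current sketch. Each sketch therefore needs $O(p^{h+1})$ rows, and the baby steps need batches of size $O(p^{2h+1})$, with constants depending on $\delta_0,h,t_*$. From now on assume that all sketches succeed.

Take $\delta_0\le1/(6\kappa)$. Since $|\hat\theta|\le F(0)=1$, the compact convex set $\Theta$ always contains $\hat\theta$. Every $\eta\in\Theta$ satisfies $\|A_\eta u\|\le3\kappa\|u\|$ on $\mathcal K$. Hence $\tilde G$ is strongly concave in $u$ and affine in $\eta$, so it has a saddle point.

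Let $G(u,\eta)=L(u,\eta)-\mu\|u-x\|^2$. On $\mathcal K\times\Theta$,
$$|\tilde G-G|\le\delta_0\big(2\|u\|+3\kappa\|u\|^2+\mu\|u-x\|^2\big).$$
We have $\|w\|\le\max\{1,\|x\|\}$, so all iterates are bounded in terms of $\kappa,\varepsilon,h$. Comparison with $u=0$ gives the same kind of bound for the maximizers of $G$ and $\tilde G$ on $\mathcal K$. Put $\delta=\tau\varepsilon/12$. For sufficiently small $\delta_0=\delta_0(\kappa,\varepsilon,h)$,
$$G(\tilde w,\eta)\ge\max_{u\in\mathcal K}G(u,\eta)-\delta,\qquad L(\tilde w,\eta)\le\min_{\eta'\in\Theta}L(\tilde w,\eta')+\delta.\tag{3}$$

**The solve recovers $\tilde w$.** Put $B=A_\eta+\mu I$, $\|u\|_B^2=\langle u,Bu\rangle$ and $g=w-x$. Then $G(u,\eta)=G(w,\eta)-\|u-w\|_B^2$. We claim that
$$\|w-\tilde w\|_B^2\le\mu\|g\|^2/10+\delta.\tag{4}$$

Let $B_0$ be the compression of $B$ to $\mathcal K$. Its spectrum lies in $[1+\mu,b]$, where $b=3\kappa+\mu$. The vector $\varrho=Bg=y-A_\eta x$ lies in $\mathcal K$. The maximizer of $G(\cdot,\eta)$ on $\mathcal K$ is $w^\circ=x+B_0^{-1}\varrho$.

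With $\mathsf T_k$ the Chebyshev polynomial, define
$$\pi(\lambda)=\frac{b\,(1-\mathsf T_k(1-2\lambda/b))}{2k^2\lambda},\qquad \zeta=\frac b{k^2(1+\mu)}.$$
The polynomial $\pi$ has degree $k-1$ and $\pi(0)=1$. On $[0,b]$ it satisfies $0\le\lambda\pi(\lambda)\le b/k^2$. Thus $0\le\lambda\pi(\lambda)^j\le(1+\mu)\zeta^j$ on $[1+\mu,b]$. By (2), $\zeta\le0.04$ and $jk\le h$.

The vectors $B^i\varrho$ with $i\le j(k-1)$ lie in $\mathcal K$. Since $1-\pi(\lambda)^j$ is divisible by $\lambda$, some $u\in\mathcal K$ satisfies
$$B(w-u)=\pi(B)^j\varrho=\pi(B_0)^jB_0(w^\circ-x).$$
Using $B\succeq(1+\mu)I$, we obtain
$$\|w-w^\circ\|_B\le\|w-u\|_B\le\zeta^j\sqrt{1+\mu}\,\|w^\circ-x\|\le\zeta^j\big(\sqrt{1+\mu}\,\|g\|+\|w-w^\circ\|_B\big).$$
So $\|w-w^\circ\|_B^2\le4\zeta^{2j}(1+\mu)\|g\|^2\le\mu\|g\|^2/10$ in both cases of (2). Together with (3), this proves (4).

**The outer loop.** The gradient of $L(\cdot,\eta)$ at $w$ is $2\mu g$, so
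$$M(u):=L(w,\eta)+2\mu\langle g,u-w\rangle-\|u-w\|^2\ge L(u,\eta).$$
Start from $\Psi=L(\cdot,0)$ and set $\Psi'=(1-\tau)\Psi+\tau M$. As before, $\Psi(u)=U-\|u-v\|^2$ and $F(\theta)\le U$.

Let $\tilde z$ be the previous $\tilde w$, initially $0$. Let $\Gamma(u)=\min_{\eta'\in\Theta}L(u,\eta')$, using the set $\Theta$ from before the step. Define
$$E=U-\Gamma(\tilde z)+4\mu\|z-\tilde z\|^2.$$
Initially $E\le1$. Since $\hat\theta\in\Theta$, we always have $F(\theta)-F^*\le E$.

The sets $\Theta$ decrease, so $\Gamma(\tilde z)\le L(\tilde z,\eta)\le M(\tilde z)$. Put
$$\xi=(1-\tau)\tilde z+\tau v'=x+\tau(v'-v)+(1-\tau)(\tilde z-z).$$
Concavity of $M$ gives
$$U'\le(1-\tau)\big(U-\Gamma(\tilde z)-\|v'-v\|^2\big)+M(\xi).$$
By definition, $M(\xi)\le G(w,\eta)-\mu\|g\|^2+2\mu\langle g,\xi-x\rangle$. Young's inequality and $4\mu\tau^2=1-\tau$ give
$$2\mu\langle g,\xi-x\rangle\le\tfrac\mu2\|g\|^2+(1-\tau)\big(\|v'-v\|^2+4\mu\|z-\tilde z\|^2\big).$$
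Hence $U'\le(1-\tau)E+G(w,\eta)-\mu\|g\|^2/2$.

By (3), $\Gamma'(\tilde w)\ge G(w,\eta)-\|w-\tilde w\|_B^2-\delta$. With (4), this yields
$$E'\le(1-\tau)E-\tfrac\mu2\|g\|^2+5\|w-\tilde w\|_B^2+\delta\le(1-\tau)E+6\delta.$$
After $t_*$ steps, $E\le\varepsilon$.

Finally, $-\log(1-\tau)=2\operatorname{arsinh}(1/(4\sqrt\mu))\ge ch/\sqrt\kappa$ in both cases of (2), for an absolute $c>0$. The number of rounds is $h+1+t_*=O(h+\Lambda/h)$. ∎

## Appendix 3 - Proof of Theorem 3

Both lower bounds use a chain of rank-one perturbations of the identity. Let $e,f_1,\dots,f_J$ be orthonormal and put $f_0=e/\sqrt\ell$. Take distinct labels $l_0,\dots,l_J\in\{1,\dots,p\}$, and numbers $\gamma_0=0$ and $\gamma_j\in[0,1/2]$. Set $\omega=1-1/\ell$, $\chi_j=\omega^j/(4\sqrt\ell)$, $a_0=e$ and $d_0=1/4$. For $j\ge1$, set
$$\delta_j=\chi_{j-1}-\chi_j=\frac{\chi_{j-1}}\ell,\qquad d_j=\frac{\delta_j}{1+\gamma_j},\qquad a_j=f_{j-1}-f_j-\gamma_{j-1}a_{j-1}.$$
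The *chain of length $D\le J$* has $y=e$ and $K_{l_j}=I+a_ja_j^\top/d_j^2$ for $0\le j\le D$. All other kernels equal $I$. Call its objective $F_D$. Since $\omega^\ell\ge1/4$, we have $\omega^{2J}\ge25\varepsilon$.

**Lemma 1.** *The function $F_D$ has a unique minimizer, at which $\|A_\theta\|\le47\ell^2$. The minimum $F_D^*$ decreases with $D$, and $F_{J_0}^*-F_J^*\ge1.2\,\varepsilon$.*

*Proof.* Put $x_j=\chi_j+\gamma_jd_j\in[\chi_j,\chi_{j-1}]$ and $x=d_0e+\sum_{j=1}^Dx_jf_j$. By induction, $\langle a_j,x\rangle=d_j$ for $j\le D$. Also $\|x\|^2\le1/8$. Let $\beta^2=1/(1+\|x\|^2)\in[8/9,1]$ and $u=\beta x$. Then $\langle u,K_lu\rangle=1$ for $l\in\{l_0,\dots,l_D\}$, and $\langle u,K_lu\rangle<1$ otherwise.

Let $P_j=\sum_{i=j}^Dx_i\le\ell\chi_{j-1}$ and $\pi_j=P_j+\gamma_jP_{j+1}$. Summation by parts gives
$$x+\sum_{j=1}^D\pi_ja_j=be,\qquad b=d_0+P_1/\sqrt\ell\le1/2.$$
Put $\sigma=\beta^2+\beta d_0\le5/4$. Define
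$$\theta_{l_0}=d_0(1/\beta-\sigma b)>0,\qquad\theta_{l_j}=\sigma\pi_jd_j\quad(1\le j\le D),$$
and set the other weights to zero. Then
$$\sigma u+\sum_{j=0}^D\theta_{l_j}a_j\langle a_j,u\rangle/d_j^2=e.$$
Taking the inner product with $u$ gives $\beta d_0=\sigma(1-\beta^2)+\beta^2|\theta|$, so $\sigma=1+|\theta|$. Hence $A_\theta u=e$. Since $\theta$ also minimizes $L(u,\cdot)$, the pair is a saddle point, and
$$F_D^*=\beta^2+\beta/2-1.$$

By (1), any minimizer $\theta'$ is supported on $l_0,\dots,l_D$ and satisfies $A_{\theta'}u=e$. The same inner product forces $1+|\theta'|=\sigma$. Linear independence of the $a_j$ then gives $\theta'=\theta$.

The matrix with columns $f_{j-1}-f_j=a_j+\gamma_{j-1}a_{j-1}$ has norm at most $2$. Thus the matrix with columns $a_1,\dots,a_D$ has norm at most $4$. We have $\theta_{l_j}/d_j^2\le\frac54\cdot\frac94\ell^2$ for $j\ge1$, and $\theta_{l_0}/d_0^2\le4$. Therefore $\|A_\theta\|\le\frac54+4+45\ell^2\le47\ell^2$.

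Finally, $\beta=\beta_D$ decreases with $D$, and
$$F_{J_0}^*-F_J^*\ge\beta_{J_0}^2\beta_J^2\sum_{j=J_0+1}^Jx_j^2\ge\tfrac{64}{81}\ell\chi_J^2=\tfrac4{81}\omega^{2J}\ge1.2\,\varepsilon.\qquad∎$$

**The adversary.** Pad the algorithm to $J_0-1$ rounds. Treat its output as the weights of round $J_0$, with right-hand side $e$. Fix $l_0$ in advance.

In round $j$, after seeing $\theta$ and the right-hand sides, put $\sigma=1+|\theta|$. Choose a unit vector $f_j$ orthogonal to $e,f_1,\dots,f_{j-1}$ and to every right-hand side submitted so far. Let $l_j$ be an unused label of least weight. Since $p\ge4\ell^3/\varepsilon$ and $J\le\ell^3/\varepsilon$,
$$\frac{\theta_{l_j}}\sigma\le\frac1{p-J}\le\frac\varepsilon{3\ell^3}\le\frac29\delta_j^2.$$
We can therefore choose $\gamma_j\in[0,1/2]$ with $\gamma_j/(1+\gamma_j)^2=\theta_{l_j}/(\sigma\delta_j^2)$. Equivalently, $\gamma_j=\theta_{l_j}/(\sigma d_j^2)$. Answer according to the chain of length $j$.

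After round $J_0$, complete the chain to length $J$. Use unused labels, $\gamma_j=0$, and new directions orthogonal to all right-hand sides.

To check consistency, let $u=A^{-1}b$ be a solution returned in round $j$, where $A$ is the system of the chain of length $j$. Then $u\in\operatorname{span}(b,e,f_1,\dots,f_j)$, so $f_i\perp u$ for $i>j$. The choice of $\gamma_j$ gives $Af_j=\sigma(f_j-\gamma_ja_j)$. Hence
$$\langle a_{j+1},u\rangle=\langle Af_j,u\rangle/\sigma=\langle f_j,b\rangle/\sigma=0.$$
The recursion for $a_i$ now gives $a_i\perp u$ for all $i>j$. Every answer is therefore exact for the chain of length $J$, which is a $\kappa$-instance. The output satisfies $F_J(\theta)=F_{J_0}(\theta)\ge F_J^*+1.2\,\varepsilon$. ∎

## Appendix 4 - Proof of Theorem 4

We place the chain beside auxiliary blocks whose randomness masks its distant links. Treat the output as the weights of round $T$, with right-hand side $y$. In this appendix, $O(\cdot)$ hides constants depending on $\kappa,\varepsilon,T$, but never on $p$, $r$ or the algorithm.

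Take all $\gamma_j=0$, and let $l_0,\dots,l_J$ be uniformly random distinct labels. Write $I+C_l^D$ for the kernels of the chain of length $D$ on $\mathbb R^{J+1}$.

**Expressions.** Let $X_1,\dots,X_p$ be noncommuting letters. For $\alpha^1,\dots,\alpha^T\ge0$ with $|\alpha^t|\le1$, put $R_t=(I+X_{\alpha^t})^{-1}$. An *expression* is a linear combination of products, each with at most $4T$ letters and at most $4T$ factors among $R_1,\dots,R_T$. Let $\mathcal E$ be the family of all expressions, over all choices of the $\alpha^t$.

Write $\varphi^*$ for $\varphi$ with each product reversed. Write $\sum_{\mathbf w}c_{\mathbf w}X_{\mathbf w}$ for the power series of $\varphi$. Put $H=12T^2(J+1)$. A family of expressions *has $P$ parameters* if it is indexed by a subset of $\mathbb R^P$ so that each $c_{\mathbf w}$ with $|\mathbf w|\le H$ is a polynomial of degree $O(1)$ in the index. In particular, $\mathcal E$ has $O(p^{8T})$ parameters.

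**Lemma 2.** *(a) For $\varphi\in\mathcal E$ and $D\le D'\le J$,*
$$\|\varphi(C^D)\|^2=O\Big(\sum_{|\mathbf w|\le H}c_{\mathbf w}^2\Big),\qquad\big|e^\top[\varphi(C^{D'})-\varphi(C^D)]e\big|^2=O\Big(\sum_{|\mathbf w|\le H,\ l_1,\dots,l_D\in\mathbf w}c_{\mathbf w}^2\Big).$$

*(b) For a family with $P$ parameters, there are symmetric matrices $N_1,\dots,N_p$ of size $O(P)$ and norm at most $1/2$ such that every member satisfies $\sum_{|\mathbf w|\le H}c_{\mathbf w}^2=O(\|\varphi(N)\|_F^2)$.*

*Proof.* Let $Y$ be a tuple of $k\times k$ matrices with $k=O(1)$ and $\|Y_l\|=O(1)$. Put $\Delta_Y(z)=\prod_t\det(I+zY_{\alpha^t})^{4T}$. This polynomial has degree at most $4T^2k$, coefficients $O(1)$ and constant term $1$. By Cramer's rule, $\Delta_Y(z)\varphi(zY)$ is a polynomial of degree at most $8T^2k$.

(a) Multiply $\varphi(zC^D)$, or the difference in the statement, by $\Delta_{C^D}\Delta_{C^{D'}}$. The result is a polynomial of degree at most $H$. The multiplier is at least $1$ at $z=1$, because the chain matrices are positive semidefinite. So the value at $z=1$ is bounded by $O(1)$ times the largest Taylor coefficient of order at most $H$.

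Only the $O(1)$ words of length at most $H$ in $l_0,\dots,l_J$ contribute to these coefficients. Suppose a word omits $l_j$ for some $1\le j\le D$. Its letters then preserve $\operatorname{span}(e,f_1,\dots,f_{j-1})$ and act there identically in both chains. Such a word contributes nothing to the difference.

(b) We extract coefficients with path matrices, a device from noncommutative identity testing (Forbes and Shpilka, 2013). For $\xi\in\{\pm1\}^{H\times p}$, let $Y_l(\xi)$ be the adjacency matrix of the path $0,1,\dots,H$ with weight $\xi_{il}$ on edge $i$. Its norm is at most $2$.

Fix a set $Z$ of $8T^2(H+1)+1$ points in $(0,1/4]$. Interpolate $\Delta_Y(z)\varphi(zY)$ on $Z$ and divide by $\Delta_Y$ as a power series. This bounds the Taylor coefficients of $\varphi(zY)$ up to order $H$ by $O(\max_{z\in Z}\|\varphi(zY)\|)$. The $(0,j)$ entry of the coefficient of $z^j$ is
$$Q_j(\xi)=\sum_{|\mathbf w|=j}c_{\mathbf w}\prod_{i=1}^j\xi_{i,w_i}.$$
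For uniform $\xi$, we have $\mathbb EQ_j^2=\sum_{|\mathbf w|=j}c_{\mathbf w}^2$. Bonami's inequality gives $\mathbb EQ_j^4\le9^j(\mathbb EQ_j^2)^2$. By Paley–Zygmund, the set $\{\xi:4Q_j(\xi)^2\ge\mathbb EQ_j^2\}$ has measure at least $9^{-H}/2$.

We use two standard facts. If membership of each point is decided by the sign of a polynomial of bounded degree in $P$ parameters, the resulting family of sets has VC dimension $O(P)$ (Warren, 1968). A family of VC dimension $V$ has a set of $O((V/\gamma)\log(2/\gamma))$ points meeting every member of measure at least $\gamma$ (Blumer et al., 1989).

Thus some collection $\Xi$ of $O(P)$ sign patterns meets all the sets above, for every member of the family and every $j\le H$. Take $N_l=\bigoplus_{\xi\in\Xi,\,z\in Z}zY_l(\xi)$. ∎

Below, a *GOE matrix* $W$ is a symmetric Gaussian matrix with $\langle A,W\rangle\sim N(0,2\|A\|_F^2)$ for every symmetric $A$.

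**Lemma 3.** *An observer adaptively makes a bounded number of queries $\varphi$. It sees $\langle A(\varphi),W\rangle$ under $\mathbb P$, and $\langle A(\varphi),W\rangle+a(\varphi)$ under $\mathbb P'$. On the span of the queries, assume that $A$ and $a$ are linear, $A(\varphi)$ is symmetric, and $A(\varphi)=0$ implies $a(\varphi)=0$. Let $\Sigma=\sum_ia(\varphi_i)^2$, where the $A(\varphi_i)$ form an orthonormal basis of the image of that span. Then, for every $\delta>0$,*
$$\operatorname{TV}(\mathbb P,\mathbb P')\le\mathbb P(\Sigma>\delta)+\sqrt\delta.$$

*Proof.* Orthonormalize the queries as they arrive. Under $\mathbb P$, each new answer is conditionally $N(0,2)$. Under $\mathbb P'$, it is shifted by $a(\varphi_i)$. Let $\mathbb P''$ apply the shifts only while their running sum of squares is at most $\delta$. Then $\mathrm{KL}(\mathbb P\|\mathbb P'')\le\delta/4$ and $\operatorname{TV}(\mathbb P',\mathbb P'')\le\mathbb P''(\Sigma>\delta)$. Pinsker's inequality gives the result. ∎

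**Programs.** A *program* starts with a list of symbols $y,g_1,\dots,g_{rT}$. In round $t$ it chooses $\alpha^t$ and $r$ linear combinations $b$ of the list, and appends all $R_tb$ and $X_lR_tb$. Every list member has the form
$$v=v^y+v^g,\qquad v^y=\varphi_vy,\qquad v^g=\sum_a\varphi_{v,a}g_a.$$
The *moment queries* of the program are the expressions
$$\varphi_u^*\varphi_v\quad\text{and}\quad\sum_a\varphi_u^*\varphi_{v,a}\varphi_{v',a}^*\varphi_{u'},\tag{5}$$
where $u,v,u',v'$ range over the list. This set is closed under $*$.

Put $s'=\min\{s,T\}$ and $P=p^{8s'}$. If $s\ge T$, let $\mathcal F=\mathcal E$. If $s<T$, pad the batches to $r=p^s$, and let $\mathcal F$ be the union over programs of the spans of their moment queries. In that case a list has $O(p^{2s})$ members and a program has $O(p^{3s})$ real parameters. In both cases $\mathcal F$ has $O(P)$ parameters, and the moment queries of one program span a space of dimension $O(P)$.

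**The instance.** Let $N$ and $N'$ be given by Lemma 2(b) for $\mathcal F$ and $\mathcal E$, respectively, and put $N''=N\oplus N'$. For a large integer $m$, define
$$X_l=\underbrace{C_l^J\oplus(N_l\otimes I)}_{\text{core}}\oplus(N_l''\otimes I_m),$$
where the identity in the core has the size of $N_l$. Let $W$ be a GOE matrix of that size, and put $\rho=P^{-2}I+P^{-4}W$. With probability tending to one as $p\to\infty$, we have $\rho\succeq0$ and $\operatorname{tr}\rho=O(1/P)$. Off this event, define the instance arbitrarily.

Take $y=e\oplus\operatorname{vec}(\rho^{1/2})\oplus0$, so that
$$\langle y,\varphi(X)y\rangle=e^\top\varphi(C^J)e+\operatorname{tr}(\rho\,\varphi(N)).\tag{6}$$
The algorithm faces the kernels $Q(I+X_l)Q^\top\succeq0$ and the response $Qy$, where $Q$ is a Haar orthogonal matrix.

The objective satisfies $F_J\le F\le F_J+\operatorname{tr}\rho$. The function $F_J$ depends only on the $J+1$ chain weights and the sum of the remaining weights. In these variables it is continuous, coercive and independent of $p$, and its minimizer is unique by Lemma 1. The minimizers of $F$ therefore converge to it in these variables. Since $\|N_l''\|\le1/2$, they satisfy $\|A_{\hat\theta}\|\le47\ell^2+o(1)\le\kappa$. So we have a $\kappa$-instance with probability tending to one.

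**Step 1: only inner products matter.** Let $g_1,\dots,g_{rT}$ be independent standard Gaussian vectors. We simulate the algorithm by an adaptively chosen program, observing only the Gram matrix of its list.

Let $\mathcal S$ be the span of $y$ and the preimages under $Q$ of all vectors submitted or returned so far. Given the past, $Q$ is fixed on $\mathcal S$ and Haar distributed between the two orthogonal complements. Write a new right-hand side as $Qb_0+c\,\nu$, with $b_0\in\mathcal S$ and $\nu$ a unit vector orthogonal to $Q\mathcal S$. Then $Q^\top\nu$ is uniform on the unit sphere of $\mathcal S^\perp$. Realize it as the normalized projection of an unused $g_a$. The required coefficients are determined by the Gram matrix.

Solves correspond to $A_\theta^{-1}=R_t/(1+|\theta|)$, with $\alpha^t=\theta/(1+|\theta|)$. For each new answer $v$, the Gram matrix determines the projection of $Qv$ onto $Q\mathcal S$ and the length of the remainder. The direction of the remainder is uniform, so the simulator samples it.

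We reveal $\langle u^y,v^y\rangle$, $\langle u^y,v^g\rangle$ and $\langle u^g,v^g\rangle$ to the simulator separately. If a modification below gives it inconsistent data, it continues with an arbitrary program whose last round has right-hand side $y$.

**Step 2: removing the core from $\langle u^g,v^g\rangle$.** Fix $p$ and $r$. Condition on the labels, $W$, the simulator's randomness and the core components of the $g_a$.

Let $\Phi$ be the symmetrization of the block array $(\varphi_{u,a}^*\varphi_{v,b})_{a,b}$. Then $\langle u^g,v^g\rangle$ is a core contribution plus $\langle\Phi(N''),\mathcal W\rangle$. Here $\mathcal W$ is a Wishart matrix with $m$ degrees of freedom, and its size does not depend on $m$. As $m\to\infty$, its total variation distance from $mI+\sqrt m\,W'$, with $W'$ a GOE matrix, tends to zero (Bubeck et al., 2016, Theorem 4).

By Lemma 2, for every $\Phi$ in the span of these arrays, the core contribution is
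$$O\Big(\sum_a\|g_a^{\rm core}\|^2\Big)\,\|\Phi(N'')\|_F.$$
Lemma 3 therefore applies with $\Sigma\le C/m$, where $C$ is finite and independent of $m$ and of the algorithm. Averaging over the conditioning, we may choose $m$ so that deleting all these core contributions changes the law of the run by at most $1/p$. This fixes $n$. The simulator can now generate these observations itself.

**Step 3: reduction to moment queries.** The core components of the $g_a$ now enter only through
$$\langle u^y,v^g\rangle=\sum_a\langle\varphi_{v,a}^*\varphi_uy,\,g_a^{\rm core}\rangle.$$
Given the labels and $W$, these are adaptive linear measurements of a standard Gaussian vector. Their conditional law is determined by the earlier measurements and by the Gram matrix of the measuring vectors. The entries of that matrix are the values (6) of the second family in (5).

The simulator thus needs only the answers to its moment queries. The queries of round $t$ are determined by the earlier answers and its own randomness. Before round 1 it needs only $\|y\|^2$. We symmetrize all queries, which leaves their answers unchanged.

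**Step 4: each round reveals few links.** Let $d=73s'$, so that $dT\le J_0$. Replace $C^J$ by $C^D$ in (6), and let $\mathbb P_D^t$ be the resulting joint law of the labels, the simulator's randomness and the answers through round $t$. We show by induction on $t\le T$ that, as $p\to\infty$,
$$\operatorname{TV}(\mathbb P_D^t,\mathbb P_{dt}^t)\to0\qquad\text{for all }dt\le D\le J.\tag{7}$$
For $t=0$ the two laws coincide.

Let $t\ge1$. Choose $\varphi_i$ in the span of the queries through round $t$ so that the $\varphi_i(N)$ form an orthonormal basis of its image. There are $O(P)$ of them, and they are determined before round $t$ is answered. The Gaussian term in (6) is $P^{-4}\langle\varphi(N),W\rangle$. Condition on the labels and the simulator's randomness, and subtract the mean for the chain of length $dt$. By Lemma 2, the hypotheses of Lemma 3 hold, and
$$\Sigma=O\Big(P^8\sum_i\ \sum_{|\mathbf w|\le H,\ l_1,\dots,l_{dt}\in\mathbf w}c_{\mathbf w}(\varphi_i)^2\Big),\qquad\sum_{|\mathbf w|\le H}c_{\mathbf w}(\varphi_i)^2=O(1).$$

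Under $\mathbb P_{d(t-1)}^{t-1}$, condition on the $\varphi_i$ and on $l_0,\dots,l_{d(t-1)}$. The next $d$ labels are then uniform among the unused ones. A fixed word of length at most $H$ contains all of them with probability at most $(H/(p-J))^d$. Hence
$$\mathbb E\,\Sigma=O(P^9p^{-d})=O(p^{-s'}).$$
By the induction hypothesis, $\Sigma\to0$ in probability under $\mathbb P_{dt}^{t-1}$ as well. Lemma 3 now gives (7).

**Step 5: failure of the output.** The value $F(\theta)=\langle y,R_Ty\rangle/(1+|\theta|)+|\theta|$ at the output is determined by the simulator's randomness and its answers through round $T$. Under $\mathbb P_{dT}^T$, this value is at least $F_{dT}^*\ge F_{J_0}^*$ whenever $\rho\succeq0$. By (7) and Steps 1–3, the real run also has $F(\theta)\ge F_{J_0}^*$ with probability $1-o(1)$.

With probability $1-o(1)$ we also have $F^*\le F_J^*+o(1)$ and $\|y\|^2=1+o(1)$. Lemma 1 then gives $F(\theta)-F^*>\varepsilon\|y\|^2$. All error terms are uniform in $r$ and in the algorithm. Averaging over the random instance yields a fixed $\kappa$-instance on which the failure probability is at least $1/2$. This proves (i).

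For (ii), take $\mathcal F=\mathcal E$, $P=p^{8T}$ and $d=73T$. Every moment query before the last round is a polynomial of degree at most $4T$. All of these are answered by one nonadaptive stage that queries every monomial of degree at most $4T$. The induction in Step 4 then has two stages, this one and the last round, and needs only $2d\le J_0$. ∎
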